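# The Extension Complexity of the Polar of the Mixing Set with a Fixed Number of Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Ω be the polar of the mixing set $\{(x,y)\in\mathbb R_+\times\mathbb Z^n : x+B_iy_{ij}\ge b_{ij}\}$, with integer data and $m$ distinct capacities $B_i$ that need not be divisible. Zhao and de Farias described Ω by a system whose size is governed by the least common multiple $L$ of the capacities, and asked for a more compact description. For every fixed $m$ and every choice of capacities, we determine up to a constant factor the smallest size that can be guaranteed, even when auxiliary variables are allowed. Split the capacities into two groups so that the larger of the two least common multiples is as small as possible, and call this value $H$. Then Ω has an extended formulation with at most $4H+n+1$ inequalities. For the instance with one row for every residue of every capacity, any linear extended formulation needs a constant multiple of $H$ inequalities, and any description in the original variables needs $L$. When $m$ is fixed and the capacities are polynomial in $n$, $O(n^{\lceil m/2\rceil}\log^m n)$ inequalities suffice. The exponent $\lceil m/2\rceil$ is best possible, even when all ratios of capacities are arbitrarily close to 1.

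**Keywords:** mixed-integer programming, mixing set, polar, extended formulation, nondivisible capacities

## 1 Introduction

Many cutting planes for mixed-integer programming come from small relaxations whose convex hulls are understood. When the facets of a relaxation are too complicated to list, one can work with its polar, the set of coefficient vectors of its valid inequalities. A linear description of the polar turns separation into a linear program. It is therefore natural to ask how small that description can be.

We consider this question for the convex hull $P$ of the mixing set

$$S=\{(x,y)\in\mathbb R_+\times\mathbb Z^n : x+B_iy_{ij}\ge b_{ij},\ j\in N_i,\ i\in M\}.$$

Here $M=\{1,\dots,m\}$ with $m\ge2$, $N_i=\{1,\dots,n_i\}$, and $n=\sum_i n_i$. Throughout, the *capacities* $0<B_1<\dots<B_m$ and the $b_{ij}$ are integers. Rational data must first be scaled.

Günlük and Pochet [9] described $P$ for a single capacity. Zhao and de Farias [19] studied the polar Ω of $P$. For divisible capacities $B_1|\cdots|B_m$, they described it with $O(n^m)$ inequalities when $m$ is fixed, and with $O(n)$ inequalities when $B_m/B_1$ is bounded. For nondivisible capacities, they gave a description that grows with the least common multiple of the capacities, and left open how to make it compact.

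The divisible case is now well understood. Optimization is polynomial [20, 3], and Conforti, Di Summa, and Wolsey [2] gave an extended formulation of quadratic size. For arbitrary capacities, Eisenbrand and Rothvoß [4] proved that optimization is NP-hard. Their result needs $m$ to grow. For fixed $m$, we know of no published superlinear lower bound on the size of extended formulations of $P$ or Ω.

In this paper we settle the case of fixed $m$. Write $\mathrm{xc}(Q)$ for the least number of inequalities in a linear system, possibly with auxiliary variables, that projects onto the polyhedron $Q$. For $I\subseteq M$ let

$$L(I)=\mathrm{lcm}\{B_i:i\in I\},\qquad n(I)=\prod_{i\in I}n_i,$$

both equal to 1 when $I=\emptyset$. Let $L=L(M)$ and

$$H=\min_{I\subseteq M}\max\{L(I),L(M-I)\},\qquad K=\min_{I\subseteq M}\max\{n(I),n(M-I)\}.$$

The *complete instance* for given capacities has $n_i=B_i$ and $b_{ij}=j$.

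Our main result is that $\mathrm{xc}(\Omega)\le4H+n+1$ for every instance, and that for fixed $m$ the complete instance has

$$\mathrm{xc}(\Omega)=\Theta(H).$$

No arithmetic assumption on the capacities is needed. Since $\sqrt L\le H\le L$, auxiliary variables reduce the size of this description at best to the order of its square root. For some capacities they save only a constant factor.

We also give bounds in terms of the numbers of rows. For fixed $m$, every instance satisfies $\mathrm{xc}(\Omega)=O(K\log^m B_m)$. For any pairwise coprime capacities and any $n_i\le B_i$, some right-hand sides require a constant multiple of $K$. Finally, adding a single row to a divisible instance with $m-1$ capacities can force size of order $n^{\lfloor m/2\rfloor}$.

The closest earlier lower bounds concern knapsack polytopes. Superpolynomial bounds were proved in [15, 1] and strengthened in [8], and Pelleriti and Pokutta [14] recently obtained a bound exponential in the number of items. Parameterized lower bounds for independent sets appear in [6]. Kwan, Sauermann, and Zhao [12] constructed low-dimensional polytopes whose extension complexity is nearly their number of vertices. These results do not give the exact exponent for a fixed number of capacities. We obtain it from Yannakakis's rectangle covering method [18] and a sunflower argument.

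Section 2 treats descriptions in the original variables, and Section 3 gives the two extended formulations. Section 4 proves a lower bound for a class of subset-sum polytopes, which Section 5 transfers to Ω. Section 6 treats a single nondivisible row and lists open questions.

## 2 Facets of Ω

In this section we rewrite the finite description of [19] in terms of periodic functions. We then introduce a face of $P$ that is used in all our lower bounds, and show that the description is essentially minimal for the complete instance.

As in [19], let $\tau_{ij}=\lceil b_{ij}/B_i\rceil$ and $\gamma_{ij}=b_{ij}-(\tau_{ij}-1)B_i\in\{1,\dots,B_i\}$, and use the variables $l_{ij}=\tau_{ij}-y_{ij}$. Then

$$S=\{(x,l)\in\mathbb R_+\times\mathbb Z^n: l\le l(x)\},\qquad\text{where } l_{ij}(x)=\left\lfloor\frac{x-\gamma_{ij}}{B_i}\right\rfloor+1 .$$

The polar Ω is the set of $(\alpha,\delta)\in\mathbb R_+^{n+1}$ for which $x+\alpha\ge\delta l$ is valid for $P$. These inequalities describe $P$ [19, Proposition 1].

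An *$i$-breakpoint* is an integer congruent modulo $B_i$ to some $\gamma_{ij}$. Define the following linear functions of δ:

$$D_i=\frac1{B_i}\sum_{j\in N_i}\delta_{ij},\qquad D_0=1-\sum_{i\in M}D_i,\qquad h_i(x)=D_ix-\sum_{j\in N_i}\delta_{ij}l_{ij}(x).$$

The function $h_i$ has period $B_i$. If $\delta\ge0$ and $s\ge0$, then

$$h_i(x)\le h_i(x-s)+D_is,\tag{1}$$

with equality when $x-s$ is the largest $i$-breakpoint not exceeding $x$.

The next proposition is a reformulation of Propositions 3 and 4 and Theorem 3 of [19].

**Proposition 1** *The polar Ω is described by*

$$\delta\ge0,\qquad D_0\ge0,\tag{2}$$

*and the inequalities*

$$\alpha+D_0x+\sum_{i\in M}h_i(x)\ge0\tag{3}$$

*for $x=0,\dots,L-1$. These imply (3) for all $x\in\mathbb Z_+$.*

**Proof** The left side of (3) equals $x+\alpha-\delta l(x)$, and $l(x)=l(\lfloor x\rfloor)$. So for $\delta\ge0$, validity is equivalent to (3) for all $x\in\mathbb Z_+$. The case $x=0$ is $\alpha\ge0$. Increasing $x$ by $L$ adds $D_0L$ to the left side, and the proposition follows. □

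Suppose now that $\gamma_{i1}<\dots<\gamma_{in_i}$ for every $i$, as will be the case in all our lower bounds. Put $\gamma_{i0}=\gamma_{in_i}-B_i$ and $l_{i,n_i+1}=l_{i1}-1$, and define the affine functions

$$\eta_i=\gamma_{i0}+\sum_{j\in N_i}(\gamma_{ij}-\gamma_{i,j-1})\,l_{ij},\qquad z_{ij}=l_{ij}-l_{i,j+1}.$$

The inequality $x\ge\eta_i$ is a mixing inequality of [9].

**Lemma 1** *Let $(x,l)\in S$, and let $\gamma_{ic}+kB_i$ be the largest $i$-breakpoint not exceeding $x$. Then $\eta_i\le\gamma_{ic}+kB_i$, with equality iff $l_{ij}=l_{ij}(x)$ for all $j\in N_i$. In that case, $(z_{ij})_{j\in N_i}$ is the $c$-th unit vector.*

**Proof** We have $l_{ij}(x)=k+1$ for $j\le c$ and $l_{ij}(x)=k$ for $j>c$. Substituting these values gives the stated values of $\eta_i$ and $z_{ij}$. The lemma follows because $l\le l(x)$ and every $l_{ij}$ has a positive coefficient in $\eta_i$. □

Let $F$ be the face of $P$ on which $x=\eta_i$ for all $i\in M$. It is the convex hull of the points $(x,l(x))$ such that $x\ge0$ is an $i$-breakpoint for every $i$. At these points, $z$ records the residues of $x$ modulo $B_1,\dots,B_m$.

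**Proposition 2** *For the complete instance, the $L$ inequalities (3) define distinct facets of Ω.*

**Proof** Let $\bar x\in\{0,\dots,L-1\}$. On $F$ we have $0\le z\le1$, so fixing $z$ at its value at $(\bar x,l(\bar x))$ defines a face. This face is the half-line through the points with $x=\bar x,\bar x+L,\dots$. Hence $(\bar x,l(\bar x))$ is a vertex of $P$, and it minimizes $x-\delta l$ for all δ in a nonempty open set.

For these δ, the point $(\delta l(\bar x)-\bar x,\delta)$ lies in Ω and satisfies (3) for $\bar x$ at equality. Since α can be increased, Ω is full-dimensional and (3) defines a facet. The facets are distinct, because the inequalities have the same coefficient of α and different constant terms. □

**Example 1** Let the capacities be $2t-1$, $2t$, and $2t+1$, with $t\ge2$. The complete instance has $n=6t$, $L=2t(4t^2-1)$, and $H=2t(2t-1)$. For $t=50$ it has 300 rows, and Ω has at least 999,900 facets. □

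## 3 Extended Formulations of Ω

In this section we give two formulations, valid for all capacities and right-hand sides. Both split the capacities into two groups, as in the meet-in-the-middle algorithm of Horowitz and Sahni [11]. The first links the groups by shortest paths on circles. The second links them through a sparse set of intermediate points, and is preferable when there are few rows.

**Theorem 1** *For every $I\subseteq M$, $\mathrm{xc}(\Omega)\le2L(I)+2L(M-I)+n+1$. In particular, $\mathrm{xc}(\Omega)\le4H+n+1$.*

**Proof** Let $B'=L(I)$, $B''=L(M-I)$, and $g=\gcd(B',B'')$. The functions $h'=\sum_{i\in I}h_i$ and $h''=\sum_{i\notin I}h_i$ have periods $B'$ and $B''$. Since $L/B'$ and $L/B''$ are coprime, there are integers $u',u''$ with $u''/B''-u'/B'=1/L$.

Take one copy of the circle $\mathbb R/\mathbb Z$ for each residue modulo $g$. Place each $j'\in\mathbb Z_{B'}$ on circle $j'\bmod g$, at the point $v'(j')=u'j'/B'$. Likewise, place each $j''\in\mathbb Z_{B''}$ on circle $j''\bmod g$, at $v''(j'')=u''j''/B''$. Let $\mathrm{dist}(v,w)\in[0,1)$ be the forward distance on a circle. By the Chinese remainder theorem, the pairs $(j',j'')$ on a common circle are exactly the residue pairs of $x=0,\dots,L-1$. For such a pair, $\mathrm{dist}(v'(j'),v''(j''))=x/L$.

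Introduce a variable $t_v$ for every occupied point $v$, and let $v^+$ be the next occupied point on its circle. Add to (2) the inequalities

$$t_{v'(j')}\le h'(j'),\qquad t_{v^+}\le t_v+D_0L\,\mathrm{dist}(v,v^+),\qquad \alpha+t_{v''(j'')}+h''(j'')\ge0 .$$

There are at most $2B'+2B''$ of them. Combining them along the arc from $v'(j')$ to $v''(j'')$ gives (3). Conversely, if (2) and (3) hold, they are satisfied by

$$t_v=\min_{j'}\{h'(j')+D_0L\,\mathrm{dist}(v'(j'),v)\},$$

where $j'$ ranges over the residues placed on the circle of $v$. □

**Example 1 (Continued)** For $t=50$ and $I=\{1,2\}$, Theorem 1 describes Ω with at most 20,303 inequalities. □

The next proof uses Gomory's irreducible solutions of a group equation [7] and the dyadic boxes of Hayes and Larman [10].

**Theorem 2** *Every instance satisfies $\mathrm{xc}(\Omega)\le 2(m+1)4^{m+1}(1+\log_2L)^mK+n+1$.*

**Proof** Let $G_0=\prod_i\mathbb Z_{B_i}$, and define the surjective homomorphism $\pi:\mathbb Z^{m+1}\to G_0$ by $\pi(s_0,\dots,s_m)=(s_0-s_i)_{i\in M}$. For $c\in\prod_iN_i$ let $\gamma(c)=(\gamma_{ic_i})_i\in G_0$. By (1) with $x=s_0$ and Proposition 1, Ω is described by (2) and

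$$\alpha+\sum_{i\in M}h_i(\gamma_{ic_i})+Ds\ge0\quad\text{for all } c \text{ and all } s\in\mathbb Z_+^{m+1}\text{ with }\pi(s)=\gamma(c),\tag{4}$$

where $Ds=\sum_{i=0}^mD_is_i$.

Call a vector $d=(d_0,\dots,d_m)$ of powers of two a *scale* if no nonzero $v\in\ker\pi$ has $|v_i|<d_i$ for all $i$. The kernel contains the all-ones vector and $L$ times every unit vector. So a scale has some entry equal to 1 and all entries at most $L$, and there are at most $(m+1)(1+\log_2L)^m$ scales.

Given a scale $d$, let $e_i=\lceil d_i/2\rceil$. Call two points of $\mathbb Z^{m+1}$ *close* if their $i$-th coordinates differ by less than $e_i$ for every $i$. Choose $\Gamma_d\subseteq G_0$ maximal such that $\pi^{-1}(\Gamma_d)$ contains no two distinct close points. A single coset of $\ker\pi$ contains no such pair. Hence, by maximality and translation by $\ker\pi$, every integer point is close to a point of $\pi^{-1}(\Gamma_d)$. It follows that:

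(a) every integer translate of $\prod_i\{0,\dots,2e_i-2\}$ meets $\pi^{-1}(\Gamma_d)$;

(b) every integer translate of $E_d=\prod_i\{0,\dots,4e_i-1\}$ contains at most $4^{m+1}$ points of $\pi^{-1}(\Gamma_d)$.

Let $I$ attain $K$. Write $c=(c',c'')$ and $\gamma(c)=\gamma(c')+\gamma(c'')$ according to the split $I$, $M-I$. Introduce a variable $t_{d,g}$ for each scale $d$ and each $g\in\Gamma_d$. Add to (2) the inequalities

$$t_{d,g}\le\sum_{i\in I}h_i(\gamma_{ic_i})+Ds'\quad\text{whenever } s'\in E_d,\ g=\pi(s')-\gamma(c')\in\Gamma_d,\tag{5}$$

$$\alpha+t_{d,g}+\sum_{i\notin I}h_i(\gamma_{ic_i})+Ds''\ge0\quad\text{whenever } s''\in E_d,\ g=\gamma(c'')-\pi(s'')\in\Gamma_d.\tag{6}$$

By (b), there are at most $2\cdot4^{m+1}K$ of them for each scale. Eliminating $t_{d,g}$ yields only inequalities (4), with $s=s'+s''$. So the projection contains Ω.

Conversely, suppose that (2), (5), and (6) hold, and fix $c$. Among the vectors $s$ in (4) that minimize $Ds$, take the lexicographically smallest. No nonzero $v\in\ker\pi$ has $|v_i|\le s_i$ for all $i$, since $s+v$ and $s-v$ would both be minimizers. So the powers of two with $d_i\le s_i+1<2d_i$ form a scale, and $s\in E_d$.

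By (a), there is $s'$ with $0\le s'_i\le2e_i-2\le s_i$ for all $i$ and $\pi(s')-\gamma(c')\in\Gamma_d$. Now (5) for $s'$ and (6) for $s''=s-s'$ give (4) for the minimizer $s$, and hence for every $s$. □

## 4 Lower Bound for Subset-Sum Polytopes

In this section we prove the lower bound that will be applied to faces of $P$. We construct a random valid inequality, and show that a large set of vertices is unlikely to contain a certain kind of non-tight vertex without also containing a tight one. The use of sunflowers follows Erdős and Rado [5] and Razborov [16]. Inequalities whose validity comes from a parity obstruction are used for a similar purpose in [8].

Let $k\ge2$, let $R_1,\dots,R_k$ be finite sets of *symbols*, let $G$ be a finite abelian group, and let $a_i:R_i\to G$ be *weights*. Consider

$$C=\Big\{c\in\prod_iR_i:\ \sum_ia_i(c_i)=0\Big\}.$$

A nonzero right-hand side can be absorbed into $a_1$. For $V\subseteq C$, let $Q(V)$ be the convex hull of the 0–1 vectors $z(c)$, $c\in V$, where $z_{ij}(c)=1$ iff $c_i=j$.

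Let $\mathcal T$ be an *intersecting* family of subsets of $\{1,\dots,k\}$, meaning that $T\cap T'\ne\emptyset$ for all $T,T'\in\mathcal T$. Call $c\in C$ *rigid* if $\{i:c_i\ne c'_i\}\in\mathcal T$ for every $c'\in C-\{c\}$.

**Proposition 3** *There is a constant $A_k$, depending only on $k$, such that every $V\subseteq C$ has at most $A_k(\mathrm{xc}(Q(V))+1)$ rigid elements.*

If $\mathcal T$ contains a singleton $\{i\}$, then the rigid elements have distinct $i$-th symbols. So $Q(V)$ projects onto a simplex with at least that many vertices, and the proposition holds. We assume from now on that $|T|\ge2$ for all $T\in\mathcal T$.

Write $a(c)=(a_i(c_i))_i\in G^k$, and write $e(I)=\sum_{i\in I}e_i$ for any vector $e$. Let $\mathbb T=(\mathbb R/\mathbb Z)^{k+1}$. On $\mathbb T$ and $\mathbb T^k$, let $\|\cdot\|$ be the largest distance of a coordinate from the nearest integer. Let χ be a uniformly random homomorphism $G\to\mathbb T$, applied to $G^k$ componentwise.

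A *pattern* is a vector $u\in\mathbb T^k$ whose support $T(u)=\{i:u_i\neq0\}$ belongs to $\mathcal T$ and which satisfies

$$\|u(I)\|\ge1/8\quad\text{for all }\emptyset\ne I\subsetneq T(u).$$

Let $\rho=1/(32k)$, and partition $\mathbb T^k$ into $U=\rho^{-k(k+1)}$ cubes of side ρ. Choose one pattern from each cube that contains one, and call the resulting set $\mathcal U$.

**Lemma 2** *Let $c^0$ be rigid, $c\in C-\{c^0\}$, and $e=a(c)-a(c^0)$. There is $u\in\mathcal U$ such that $\Pr[\|\chi(e)-v\|\le\rho]\ge1/(2U)$ for both $v=u$ and $v=0$.*

**Proof** Let $T$ be the set of positions where $c$ and $c^0$ differ, and let $\emptyset\ne I\subsetneq T$. If $e(I)=0$, then also $e(T-I)=0$. Replacing $c^0$ by $c$ on $I$, or on $T-I$, would then give elements of $C$. The disjoint sets $I$ and $T-I$ would both lie in $\mathcal T$, which is impossible. So $e(I)\ne0$.

For $g\ne0$, the $k+1$ coordinates of $\chi(g)$ are independent and uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. At most half of such a subgroup is at distance less than $1/8$ from 0. Thus $\Pr[\|\chi(g)\|<1/8]\le2^{-k-1}$. By a union bound over $I$, $\chi(e)$ is a pattern with probability at least $1/2$. Some cube receives a $1/U$ share of this probability, which gives $u$.

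Finally, $\chi(e)$ is uniform on a finite subgroup of $\mathbb T^k$. Some cube contains a $1/U$ share of this subgroup. Subtracting one of these points from all of them proves the claim for $v=0$. □

Let $\kappa=1/(6U)$. Fix a real trigonometric polynomial φ on $\mathbb T^k$, depending only on $k$, such that

$$\mathbf 1[\|w\|\le\rho]-\kappa\ \le\ \varphi(w)\ \le\ \mathbf 1[\|w\|\le2\rho].\tag{7}$$

To obtain it, take a continuous function between the two indicators, subtract $\kappa/2$, and approximate uniformly within $\kappa/2$. Write

$$\varphi(w)=\sum_{\lambda\in\Lambda}\hat\varphi(\lambda)\,\psi_\lambda(w),\qquad \psi_\lambda(w)=\exp(2\pi\sqrt{-1}\,\langle\lambda,w\rangle),$$

with $\Lambda\subseteq\mathbb Z^{k\times(k+1)}$ finite. Let $\Phi=\sum_\lambda|\hat\varphi(\lambda)|$ and $p=|\Lambda|+1$. For $e\in G^k$ let $\lambda(e)=(\sum_i\lambda_{ir}e_i)_r\in G^{k+1}$. By orthogonality of characters,

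$$\mathbb E\,\psi_\lambda(\chi(e))=\mathbf 1[\lambda(e)=0].\tag{8}$$

Call $Y\subseteq C$ a *sunflower* if each map $c\mapsto\lambda(a(c))$, $\lambda\in\Lambda$, is either constant or injective on $Y$.

**Lemma 3** *If every sunflower in $X\subseteq C$ has at most $q$ elements, then $|X|\le(pq)^p$.*

**Proof** We show by induction that $|X|\le q(pq)^r$ when at most $r\le p-1$ of the maps are nonconstant on $X$. If none is, then $X$ is a sunflower. Otherwise, take a maximal $Y\subseteq X$ on which all the nonconstant maps are injective. Then $|Y|\le q$, and every element of $X$ agrees with an element of $Y$ under one of these maps. So $X$ is covered by at most $pq$ sets, on each of which one more map is constant. □

We now construct the random inequality. Let $f=2p-1$ and $s=kf+1$. For each $u\in\mathcal U$ we take a *block* of $s$ *tests*. Test $t$ consists of a copy $\chi^t$ of χ and a uniform element $\xi^t$ of the group $\{\xi\in\mathbb T^k:\sum_i\xi_i=0\}$. All these choices are independent. The *reading* of the symbol $j\in R_i$ in test $t$ is $\chi^t(a_i(j))+\xi_i^t$. In every test, the $k$ readings of an element of $C$ add up to 0.

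For $u\in\mathcal U$, let $u^t=u$ if $t$ is in the block of $u$, and $u^t=0$ otherwise. A symbol $j\in R_i$ receives

- label 0, if its reading is within $3\rho$ of 0 in all but at most $f$ tests;
- label $u$, if $i\in T(u)$ and its reading is within $3\rho$ of $u_i^t$ in all but at most $f$ tests $t$.

A symbol has at most one label, since the targets of two labels differ by at least $1/8>6\rho$ in at least $s>2f$ tests. Let $\omega_{ij}$ be 0 for label 0, $-1/|T(u)|$ for label $u$, and $k$ for an unlabeled symbol.

**Lemma 4** *For every outcome of the tests, the following inequality is valid for $Q(C)$:*

$$1+\sum_{i,j}\omega_{ij}z_{ij}\ge0.\tag{9}$$

**Proof** Let $c\in C$. If one of its symbols is unlabeled, the left side is positive. Otherwise, fix $u\in\mathcal U$ and let $I\subseteq T(u)$ be the set of positions of $c$ with label $u$. Since $s>kf$, some test in the block of $u$ is exceptional for none of the $k$ symbols of $c$. The readings in this test add up to 0, so $\|u(I)\|\le3k\rho<1/8$. Hence $I=\emptyset$ or $I=T(u)$.

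Because $\mathcal T$ is intersecting, at most one $u$ occurs as a label in $c$. So the left side of (9) is 0 or 1. □

Call $c\in C$ *tight* if $z(c)$ satisfies (9) at equality. Call it *blank* if all its readings in all tests are within ρ of 0. A blank element is not tight. Given the $\chi^t$, the reading vectors of a fixed $c$ are independent and uniform on the zero-sum subgroup. So the event that $c$ is blank has positive probability and is independent of the $\chi^t$.

**Lemma 5** *There is $A'\ge1$, depending only on $k$, such that for every sunflower $Y$ of rigid elements and every $c^0\in Y$,*

$$\Pr[\,Y\text{ has no tight element}\mid c^0\text{ is blank}\,]\le A'|Y|^{-2p}.$$

**Proof** We may assume that $Y_0=Y-\{c^0\}$ is nonempty. Let $e(c)=a(c)-a(c^0)$, and let $\Lambda_0$ be the set of λ whose maps are constant on $Y$. For $\lambda\in\Lambda_0$ we have $\lambda(e(c))=0$. For every other $\lambda\in\Lambda$, the values $\lambda(e(c))$, $c\in Y_0$, are nonzero and distinct.

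For nonempty $Y'\subseteq Y_0$ and $v\in\mathbb T^k$, consider

$$Z=\frac1{|Y'|}\sum_{c\in Y'}\varphi(\chi(e(c))-v)=\mu_v+\sum_{\lambda\in\Lambda-\Lambda_0}\hat\varphi(\lambda)\psi_\lambda(-v)\,\frac1{|Y'|}\sum_{c\in Y'}\psi_\lambda(\chi(e(c))),$$

where $\mu_v=\sum_{\lambda\in\Lambda_0}\hat\varphi(\lambda)\psi_\lambda(-v)$. By (8), each inner average has mean 0 and mean squared modulus $1/|Y'|$. So $Z$ has mean $\mu_v$, whatever $Y'$ is, and variance at most $\Phi^2/|Y'|$.

Apply Lemma 2 to one element of $Y_0$ to obtain $u$. Taking $Y'$ to be this element alone, (7) gives $\mu_v\ge1/(2U)-\kappa=2\kappa$ for $v\in\{0,u\}$. For these $v$ and any $Y'$, Chebyshev's inequality and (7) now give

$$\Pr\big[\text{fewer than }\kappa|Y'|\text{ elements }c\in Y'\text{ have }\|\chi(e(c))-v\|\le2\rho\big]\le\frac{\Phi^2}{\kappa^2|Y'|}.\tag{10}$$

Process the tests in some order, starting with $Y'=Y_0$. Test $t$ *succeeds* if at least $\kappa|Y'|$ elements $c\in Y'$ have $\|\chi^t(e(c))-u^t\|\le2\rho$. In that case, replace $Y'$ by the set of these elements. Otherwise leave $Y'$ unchanged.

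There are at most $sU$ tests, so always $|Y'|\ge\kappa^{sU}|Y|/2$. By (10), whatever the earlier outcomes, a test fails with probability at most $2\Phi^2\kappa^{-sU-2}/|Y|$. The probability of at least $f+1=2p$ failures is therefore at most

$$2^{sU}\big(2\Phi^2\kappa^{-sU-2}\big)^{2p}\,|Y|^{-2p}.$$

This event depends only on the $\chi^t$, so the bound also holds given that $c^0$ is blank.

Suppose that $c^0$ is blank and at most $f$ tests fail. Let $c$ belong to the final set $Y'$, which is nonempty. In test $t$, the reading vector of $c$ is that of $c^0$ plus $\chi^t(e(c))$. So it is within $3\rho$ of $u^t$ in every successful test. Thus $c$ has label $u$ on $T(u)$ and label 0 elsewhere, and it is tight. □

**Proof of Proposition 3** Let $X$ be any set of rigid elements. Remove its elements one at a time, always taking an element of a largest sunflower among those remaining. When $j$ elements remain, Lemma 3 shows that this sunflower $Y$ has $|Y|^{-2p}\le p^{2p}/j^2$. By Lemma 5,

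$$\sum_{c\in X}\Pr[\,X\text{ has no tight element}\mid c\text{ is blank}\,]\le A'p^{2p}\sum_{j\ge1}j^{-2}\le2A'p^{2p}=:A_k.\tag{11}$$

Take an extended formulation of $Q(V)$ with $r$ inequalities, and fix a lift of $z(c)$ for each $c\in V$. For $\nu=1,\dots,r$, let $X_\nu$ be the set of rigid $c\in V$ whose lift satisfies inequality ν strictly. Let $X_0$ be the set of all rigid elements of $V$.

We claim that every non-tight $c\in X_0$ lies in some $X_\nu$ that has no tight element. If no element of $V$ is tight, take $\nu=0$. Otherwise, (9) defines a nonempty face of the extension, obtained by setting some of its inequalities to equality. The lift of $c$ is outside this face, so it satisfies one of these inequalities strictly. The corresponding $X_\nu$ contains $c$ and no tight element.

Since blank elements are not tight, every $c\in X_0$ satisfies

$$\sum_{\nu:\,c\in X_\nu}\Pr[\,X_\nu\text{ has no tight element}\mid c\text{ is blank}\,]\ge1 .$$

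Summing over $c$ and using (11) gives $|X_0|\le(r+1)A_k$. □

## 5 Lower Bounds for Ω

In this section we show that Theorem 1 is sharp for all capacities, and that Theorem 2 is sharp up to its logarithmic factor for pairwise coprime capacities. The idea is that two integers in a short interval cannot agree modulo many capacities, so their residue vectors are rigid. The set $S$ places no upper bound on $x$, so we first construct a face on which $x$ is confined to such an interval.

We use three standard facts. Passing to a face or an affine image does not increase xc. Deleting a row of $S$ projects $P$. Finally,

$$\mathrm{xc}(P)\le\mathrm{xc}(\Omega)+1.$$

The last fact is Martin's duality argument [13]: $(x,l)\in P$ iff $x+\min\{\alpha-\delta l:(\alpha,\delta)\in\Omega\}\ge0$, and one dualizes this minimum over an extended formulation of Ω. Since $\mathrm{xc}(\Omega)\ge1$, Proposition 3 gives

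$$\mathrm{xc}(\Omega)\ge\frac{|\{c\in V: c\text{ is rigid}\}|}{3A_k}\tag{12}$$

whenever $Q(V)$ is obtained from $P$ by taking faces and affine images.

For an integer $x$, let $[x]=(x\bmod B_i)_{i\in M}\in G_0=\prod_i\mathbb Z_{B_i}$. The next lemma restricts fractional parts to short intervals so that rounding becomes additive, a device familiar from Ruzsa's work [17].

**Lemma 6** *Let $W$ be a positive integer. There are sets $R_i\subseteq\mathbb Z_{B_i}$, weights on them in a finite abelian group, and a half-open interval $J$ of length $L/W$ with the following properties.*

*(i) The solution set is $C=\{[x]:x\in J\cap\mathbb Z\}\cap\prod_iR_i$.*

*(ii) At least $L/(m^{m+1}W)$ nonnegative integers $x\in J$ have $[x]\in C$.*

*(iii) Let $R'_i\subseteq R_i$ be nonempty, and take the instance with one row for each residue in each $R'_i$. Then a face of $P$ maps affinely onto $Q(V)$, where*

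$$V=\{[x]:x\in J\cap\mathbb Z_+\}\cap\prod_iR'_i .$$

**Proof** The integers $L/B_i$ have no common factor, so there are integers $u_i$ with $\sum_iu_i/B_i=1/L$. Let $\theta_i(x)$ be the fractional part of $u_ix/B_i$. Write

$$W\theta_i(x)=w_i(x)+\varepsilon_i(x),\qquad w_i(x)\in\mathbb Z,\quad 0\le\varepsilon_i(x)<1 .$$

These quantities depend only on $x\bmod B_i$. Since $x/L-\sum_i\theta_i(x)$ is an integer,

$$w(x):=\frac{Wx}L-\sum_i\varepsilon_i(x)$$

is an integer congruent to $\sum_iw_i(x)$ modulo $W$. Also, $w(x+L)=w(x)+W$.

There are at least $L/(mW)$ integers in $[0,L/(mW))$. At least $L/(m^{m+1}W)$ of them share the same values $t_i=\lfloor m\varepsilon_i(x)\rfloor$, $i\in M$. Let $R_i$ be the set of residues $j$ with $\lfloor m\varepsilon_i(j)\rfloor=t_i$, and let $t=\sum_it_i/m$. If $[x]\in\prod_iR_i$, then $t\le\sum_i\varepsilon_i(x)<t+1$, and so

$$w(x)=\lfloor Wx/L-t\rfloor.\tag{13}$$

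Let $\bar w=\lfloor-t\rfloor$ and $J=\{x\in\mathbb R:\lfloor Wx/L-t\rfloor=\bar w\}$. Since $mt$ is an integer, $J$ contains $[0,L/(mW))$. This proves (ii).

Let $G_1=\{[x]:x\in\mathbb Z\}$, a subgroup of $G_0$. By (13) and $w(x+L)=w(x)+W$, a vector $c\in\prod_iR_i$ equals $[x]$ for some integer $x\in J$ iff

$$c\in G_1\qquad\text{and}\qquad\sum_iw_i(c_i)\equiv\bar w\pmod W.$$

This is a single equation in $G=(G_0/G_1)\times\mathbb Z_W$. The weight of $j\in R_i$ is $(j\mathbf e_i+G_1,\,w_i(j))$, where $\mathbf e_i$ is the $i$-th unit vector, and the right-hand side is $(0,\bar w)$. This proves (i).

For (iii), consider the face $F$ of Section 2. Its points in $S$ are the $(x,l(x))$ with $x\in\mathbb Z_+$ and $[x]\in\prod_iR'_i$. At these points, $w(x)$ equals the affine function $Wx/L-\sum_{i,j}\varepsilon_i(\gamma_{ij})z_{ij}$. By (13), it is at least $\bar w$, with equality iff $x\in J$. The resulting face of $F$ is mapped by $z$ onto $Q(V)$. □

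Note that $J$ has length at most $L$, so distinct integers in $J$ have distinct residue vectors.

**Theorem 3** *For every $m\ge2$ there is a constant $A$ such that, for all integer capacities $B_1<\dots<B_m$, the complete instance satisfies*

$$H/A\ \le\ \mathrm{xc}(\Omega)\ \le\ (m+4)H+1 .$$

**Proof** Every $B_i$ is at most $H$, so $n\le mH$, and the upper bound follows from Theorem 1.

Let $\mathcal T=\{T\subseteq M:L(M-T)<H\}$. If $T,T'\in\mathcal T$ were disjoint, then $L(T)\le L(M-T')<H$ and $L(M-T)<H$, contrary to the definition of $H$. So $\mathcal T$ is intersecting.

Since $H$ divides $L$, we can apply Lemma 6 with $W=L/H$. Then $J$ has length $H$. If $x\ne x'$ are integers in $J$ and $[x],[x']$ differ exactly on $T$, then $L(M-T)$ divides $|x-x'|<H$. Hence $T\in\mathcal T$, and every element of $C$ is rigid.

The instance in part (iii) with $R'_i=R_i$ is obtained from the complete one by deleting rows. By (ii) and (12), $\mathrm{xc}(\Omega)\ge H/(3A_mm^{m+1})$. □

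**Example 1 (Continued)** As $t$ grows, Ω has $\Theta(n^3)$ facets and $\mathrm{xc}(\Omega)=\Theta(n^2)$. □

**Example 2** Let the capacities be $pq$, $pr$, and $qr$, where $p<q<r$ are primes. Any two of them have least common multiple $pqr$, so $H=L$. For the complete instance, the description of Proposition 1 is therefore optimal up to a constant factor among all extended formulations. □

We now prescribe the number of rows of each capacity.

**Theorem 4** *For every $m\ge2$ there is a constant $A$ with the following property. If the capacities are pairwise coprime and $1\le n_i\le B_i$ for all $i$, then there are integer right-hand sides for which $\mathrm{xc}(\Omega)\ge K/A$.*

**Proof** Let $N=n(M)$ and $\mathcal T=\{T:n(M-T)<K\}$. This family is intersecting, by the same argument as in Theorem 3. If $T\notin\mathcal T$, then $n(T)\le N/K$. Apply Lemma 6 with the integer $W=2^{m+1}N/K$.

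For each $i$ independently, choose the right-hand sides to be a uniformly random set of $n_i$ residues modulo $B_i$. Say that an integer *survives* if all its residues are chosen. This has probability $N/L$.

Condition on the survival of an integer $x\in J$, and let $T\notin\mathcal T$. The number of other integers in $J$ whose residues differ from those of $x$ exactly on $T$ is at most

$$\frac{L}{W\,L(M-T)}=\frac{L(T)}{W}.$$

Each survives with conditional probability at most $n(T)/L(T)$. Summing over $T\notin\mathcal T$, the probability that any of them survives is at most $2^mN/(KW)=1/2$.

By Lemma 6(ii), for some outcome there are at least

$$\frac{L}{m^{m+1}W}\cdot\frac NL\cdot\frac12=\frac{K}{2^{m+2}m^{m+1}}$$

surviving $x\in J\cap\mathbb Z_+$ with $[x]\in C$ that differ from every other survivor in $J$ on a set in $\mathcal T$. Let $R'_i$ be the set of chosen residues that lie in $R_i$, and delete the other rows. These vectors $[x]$ are rigid in the solution set over the symbols $R'_i$. The theorem follows from Lemma 6(iii) and (12). □

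**Corollary 1** *Fix $m\ge2$. If $B_m$ is bounded by a polynomial in $n$, then $\mathrm{xc}(\Omega)=O(n^{\lceil m/2\rceil}\log^mn)$. There are instances with $B_m\le n$, $n\to\infty$, and $B_m/B_1\to1$ for which Ω has $\Theta(n^m)$ facets and $\mathrm{xc}(\Omega)=\Theta(n^{\lceil m/2\rceil})$.*

**Proof** The first claim follows from Theorem 2, since $K\le n^{\lceil m/2\rceil}$ and $L\le B_m^m$.

For the second, let $B_i=m!(t+i)+1$ with $t\to\infty$. A prime dividing both $B_i$ and $B_j$, $i\neq j$, would divide $m!(j-i)$ and hence $m!$, which is impossible. So the capacities are pairwise coprime. The complete instance has $n=\Theta(t)$, $L=\Theta(t^m)$, and $H=\Theta(t^{\lceil m/2\rceil})$. Now apply Propositions 1 and 2 and Theorem 3. □

Thus, for $m\ge3$, the $O(n)$ bound of [19] for bounded $B_m/B_1$ fails without divisibility, even when auxiliary variables are allowed.

## 6 One Nondivisible Row and Further Research

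In this section we show that one exception to divisibility is enough to make the exponent grow linearly with $m$. The construction rests on the fact that a number written in base $W+1$ is congruent to its digit sum modulo $W$.

**Theorem 5** *Fix $m\ge3$. There is a constant $A$ such that for every $q\ge1$ there is an instance with $n=(m-1)q+1$ rows and the following properties. Its data are bounded by a polynomial in $q$. Its capacities are $W,\ W+1,\ (W+1)^2,\dots,(W+1)^{m-1}$ for some $W$, only one row has capacity $W$, and*

$$\mathrm{xc}(\Omega)\ge q^{\lfloor m/2\rfloor}/A .$$

**Proof** Let $k=m-1$, $r=\lfloor k/2\rfloor$, $\sigma=k^rq+1$, and $W=\sigma^r$. For $1\le i\le k$ and $1\le j\le q$, let

$$a_i(j)=j\sum_{e=0}^{r-1}i^e\sigma^e .$$

For $c\in\{1,\dots,q\}^k$, the sum $\sum_ia_i(c_i)$ is less than $W$, and its digits in base σ are the numbers $\sum_ii^ec_i$. Any $r$ columns of the Vandermonde matrix $(i^e)$ are independent. So two distinct vectors with the same sum differ in at least $r+1>k/2$ positions.

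Choose $v$ such that $C=\{c:\sum_ia_i(c_i)\equiv v\pmod W\}$ has at least $q^k/W\ge q^{\lfloor m/2\rfloor}/(k^r+1)^r$ elements. All of them are rigid for the family of sets of size greater than $k/2$.

Let $\beta=W+1$, and index the divisible capacities by their exponents. The instance is

$$x+Wy_0\ge v,\qquad x+\beta^iy_{ij}\ge a_i(j)\beta^{i-1}\quad(1\le i\le k,\ 1\le j\le q).$$

Define $\zeta_0=0$ and $\zeta_i=\sum_{h\le i}\sum_j\gamma_{hj}z_{hj}$. Let $F_0=P$ and $F_i=F_{i-1}\cap\{x-\zeta_{i-1}=\eta_i\}$.

We claim that for $i\ge1$, $F_i$ is a face whose points in $S$ are characterized by two conditions. First, $l_{hj}=l_{hj}(x)$ for all $h\le i$ and all $j$. Second, $x$ is an integer whose $i$ lowest digits in base β are $a_1(c_1),\dots,a_i(c_i)$ for some $c_1,\dots,c_i$. We claim also that at these points $z$ records $c_1,\dots,c_i$, so that $\zeta_i=x\bmod\beta^i$.

For $i=1$ this is Lemma 1. Let $i\ge2$, and take a point of $S\cap F_{i-1}$. Then $x-\zeta_{i-1}$ is the largest multiple of $\beta^{i-1}$ not exceeding $x$, and every $i$-breakpoint is a multiple of $\beta^{i-1}$. By Lemma 1, $\eta_i\le x-\zeta_{i-1}$. Equality holds iff $l_{ij}=l_{ij}(x)$ for all $j$ and $x-\zeta_{i-1}$ is an $i$-breakpoint. The latter means that the $i$-th digit of $x$ is some $a_i(c_i)$. This proves the claim.

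The inequality $x\ge\zeta_k$ is valid on $F_k$. Set it and the row of capacity $W$ to equality. The remaining points of $S$ are those with $x=\sum_ia_i(c_i)\beta^{i-1}$ and $x\equiv v\pmod W$. Since $\beta\equiv1\pmod W$, the congruence says that $c\in C$. So $z$ maps this face onto $Q(C)$, and (12) completes the proof. □

For these instances $K=q^{\lfloor m/2\rfloor}$, so Theorem 2 matches the bound up to a factor $O(\log^m n)$. Deleting the row of capacity $W$ leaves a divisible instance, which has a formulation of size $O(n^2)$ by [2].

Several questions remain open. Theorems 2 and 4 differ by a factor of order $\log^mB_m$, and we do not know how much of it is necessary. Theorem 3 covers all capacities but uses all residues, while Theorem 4 covers all numbers of rows $n_i\le B_i$ but assumes coprime capacities. A common generalization would have to include the divisible case, where $H$ and $K$ can both be far larger than $\mathrm{xc}(\Omega)$.

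Our constants grow very quickly with $m$, and it would be useful to know their true order. Finally, the proof of Proposition 3 uses only which vertices are tight. It gives no bound for approximate or semidefinite descriptions of Ω.
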